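\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\is}{\textsc{max independent set}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{\textbf{Average-case complexity of \is{} in slightly perturbed $\G(n,p)$ graphs, under the Exponential Time Hypothesis}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \is{} in the union of a random graph $\G(n,p)$ and an arbitrary fixed graph with at most $\eta p\binom n2$ edges, where $\eta>0$ is any constant. Under the randomized Exponential Time Hypothesis (ETH), we prove that the best average running time that an exact algorithm can guarantee is
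\[
\exp\left(\Theta\left(\frac{\ln^2(1+np)}{p}\right)\right).
\]
This holds for every $p\le 1/2$ with $pn^2/\ln n\to\infty$, under a mild regularity condition, and the constant in the lower bound depends on~$\eta$. The upper bound is reached by exhaustive search on the non-isolated vertices. Under randomized Gap-ETH and for constant~$p$, time $n^{\Omega(\log n)}$ is needed even when the edges are independent and all their probabilities lie in $[p,(1+\eta)p]$. We prove no lower bound for unperturbed $\G(n,p)$. However, for large~$np$ we show that one would follow if one of our lower bounds were improved by a large enough absolute constant in the exponent.
\end{abstract}

\section{Introduction}

An independent set of a graph $G$ is a set of pairwise non-adjacent vertices. The \is{} problem asks for a largest one, whose size is denoted by $\alpha(G)$. The known exact algorithms are exponential in the worst case (see, e.g.,~\cite{xn}), but they can be much faster on random graphs. Bourgeois, Catellier, Denat and Paschos~\cite{bcdp} analyzed branch-and-bound in the model $\G(n,p)$ and found phase transitions. Their bounds on its average running time are subexponential when $np\to0$, exponential when $np$ is constant, subexponential again when $np\to\infty$, and quasi-polynomial when $p$ is constant.

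One would like to know whether these regimes belong to the algorithm or to the problem. For $\G(n,p)$ itself there is a well-known obstacle: a non-adaptive polynomial-time reduction from an \textbf{NP}-complete problem to a distributional problem in \textbf{NP} would collapse the polynomial hierarchy~\cite{bt}. But the upper bounds use very little of the distribution. They rest on the fact that large sets are rarely independent, or that there are few edges. Both facts survive when a small proportion of non-random edges is added. So it is natural to ask for the fastest algorithm that is equally robust.

\medskip
\noindent\textbf{Our contribution.} Assuming randomized ETH, we answer this question up to a constant factor in the exponent, for $p\le1/2$. However small the fixed proportion of added edges is, all the regimes above are regimes of the problem. Their exponents are given by the single expression $\ln^2(1+np)/p$. No branching rule, bounding function or other technique can improve its order.

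\section{Preliminaries}

In $\G(n,p)$ each pair of vertices is an edge with probability $p$, independently of the others. We always assume $0<p\le1/2$. A \emph{perturbation} is an array $\Pi=(\pi_{vw})$ of probabilities indexed by the pairs of vertices. The graph $\G(n,p,\Pi)$ is obtained from $\G(n,p)$ by adding each pair $vw$ independently with probability $\pi_{vw}$. We call $\Pi$ an \emph{$(\eta,\theta)$-perturbation} if
\[
\sum_{v<w}\pi_{vw}\le\eta p\binom n2\qquad\text{and}\qquad \pi_{vw}\le\theta\ \text{ for all }v,w.
\]
When all entries are $0$ or $1$, this is the randomly perturbed graph $H\cup\G(n,p)$ of~\cite{bfm}. The perturbation is fixed before the random edges are drawn, and it never deletes an edge. Our lower bounds hold even if it is handed to the algorithm.

An algorithm is \emph{exact} if its answer is always correct. A \emph{bounded-error} algorithm with time $T$ need only give a correct answer within $T$ steps with probability $2/3$, over the graph and its own coins. By Markov's inequality, an exact algorithm with average time $T$ is a bounded-error algorithm with time $3T$.

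A sequence $p(n)$ is \emph{regular} if it is rational, computable in time $\poly(n)$, and $p(n+1)/p(n)\to1$. A running time is understood to hold for all large~$n$, so our lower bounds concern infinitely many~$n$.

Call a 3-CNF formula with $N$ clauses \emph{sparse} if each variable occurs in at most $B$ clauses. We use two standard hypotheses, always in their randomized form.
\begin{description}
\item[ETH~\cite{ipz}.] For some constants $B$ and $\sigma>0$, no randomized algorithm with error $1/3$ decides satisfiability of sparse formulas in time $O(2^{\sigma N})$.
\item[Gap-ETH~\cite{dinur,mr}.] For some constants $B$, $\sigma>0$ and $\gamma\in(0,1)$, no such algorithm distinguishes satisfiable sparse formulas from those in which every assignment falsifies at least $\gamma N$ clauses.
\end{description}
These bounded-occurrence forms are equivalent to the usual ones~\cite{ipz,cck}. We associate with a sparse formula the usual graph $J$: pad each clause to three literals, make it a triangle, and join contradictory literals. This graph has $m=3N$ vertices and maximum degree at most $\Delta=3B+2$. Its independence number is the largest number of simultaneously satisfiable clauses.

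Exhaustive search in $\G(n,p)$ was analyzed precisely by Banderier, Hwang, Ravelomanana and Zacharovas~\cite{bhrz}. Unconditional lower bounds in this model are known for restricted methods, such as recursive proofs~\cite{chvatal,pittel}, forms of resolution~\cite{bis,abr} and tree-like cutting planes~\cite{regr}. Conditional lower bounds against all algorithms are known for \emph{counting} cliques of fixed size~\cite{bbb}.

Closest to our work are \textbf{NP}-hardness results for partly random graphs. They concern planted models with an adversary who sees the random edges~\cite{fk,co,fg}, or worst-case graphs with random deletions~\cite{rs}. To our knowledge, no earlier lower bound against all algorithms matches the average cost of exhaustive search across the range of densities.

\medskip
\noindent\textbf{Our results.} Fix $\eta\in(0,1]$, let $p$ be regular, and let $U=\Theta(\ln^2(1+np)/p)$ be as defined below.
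\begin{itemize}
\item Suppose that $pn^2/\ln n\to\infty$. Under ETH, the optimal average time of an exact algorithm on $H\cup\G(n,p)$, for the worst $H$ with at most $\eta p\binom n2$ edges, is $e^{\Theta(U)}$ (Theorems~\ref{upper} and~\ref{main}). When $np$ exceeds a constant depending on~$\eta$, the lower bound also holds for bounded-error algorithms. For constant $p$, it holds even with $\eta=O(1/\sqrt{\ln n})$.
\item Under Gap-ETH and for large $np$, no edge needs to be deterministic. On $(\eta,\theta)$-perturbations, even estimating $\alpha$ within a factor $1+c\eta$ takes time $e^{c\theta\eta U}$, for an absolute $c>0$. Here $\theta\ge\eta p$ is regular and $\theta U/\ln n\to\infty$ (Theorem~\ref{soft}).
\item For large $np$, the problem for a given $(\eta,1/2)$-perturbation reduces to the unperturbed problem with overhead $e^{O(\eta U)}$ (Theorem~\ref{converse}). Thus, for $\theta=1/2$, the linear dependence on $\eta$ in the previous item cannot be improved without proving hardness for $\G(n,p)$ itself.
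\end{itemize}
The constant in the exponent and the case $\eta=0$ remain open.

\medskip
\noindent\textbf{Notations.} We set
\[
d=np,\qquad L=\ln(1+d),\qquad b=-\ln(1-p),\qquad u=\frac Lb,\qquad U=\frac{L^2}b .
\]
We have $p\le b\le(2\ln2)p<\sqrt2\,p$ and $U\le\min\{pn^2,n\}$. If $d\le1$, then $L\ge d\ln2$, so $U\ge pn^2/3$. If $d\ge1$, then $U=\Omega(\ln^2n)$. Hence $pn^2/\ln n\to\infty$ implies $\poly(n)=e^{o(U)}$ as $n\to\infty$. For regular $p$ we have $U(n+1)/U(n)\to1$.

In probability estimates, $o(1)$ refers to $d\to\infty$, uniformly in $n$, $p$ and $\Pi$, with the other constants fixed. In this sense $u\to\infty$, $u=o(n)$, $u=o(U)$ and $1/b=o(U)$. We use the convention $0^0=1$.

\section{Exhaustive search: upper bounds}

Since $e^{b/2}\le\sqrt2$ and $(A/j)^j\le e^{A/e}$, we have for every $j$
\begin{equation}\label{binom}
\binom nj e^{bj/2}\le d^{\,j}\left(\frac{\sqrt2\,e}{pj}\right)^j\le e^{jL+2/b}.
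\end{equation}
So the expected number of independent sets of size $j=xu$ in $\G(n,p)$ is
\begin{equation}\label{first}
\binom nje^{-b\binom j2}\le\exp\left(jL-\frac{bj^2}2+\frac2b\right)=\exp\left(\frac{x(2-x)}2\,U+\frac2b\right).
\end{equation}

Consider the algorithm that puts the isolated vertices in the solution and then branches on the others in a fixed order, pruning only infeasible nodes. Its analysis is the first-moment computation of~\cite{bhrz,bcdp}.

\begin{theorem}\label{upper}
For every perturbation, this algorithm has average running time at most $\poly(n)\,e^{(1/2+2/L^2)U}$. For every $(1,1)$-perturbation, its average running time is at most $\poly(n)\,e^{6U}$.
\end{theorem}

\begin{proof}
The running time is at most $\poly(n)$ times the number of independent sets of non-isolated vertices. Adding edges creates no independent set, so~\eqref{first} gives the first bound. For $d\ge1$ this implies the second.

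Let $d\le1$. An independent set of non-isolated vertices is determined by its intersections with the edges, so there are at most $3^{|E|}$ of them. The edges are independent, and hence
$\EE\,3^{|E|}\le e^{2\EE|E|}\le e^{2pn^2}\le e^{6U}$.
\end{proof}

\section{Adding a fixed graph: lower bounds for all algorithms}

\subsection{The basic theorem}

We encode a constraint satisfaction problem in $H$, with one clique for each variable. The random edges would destroy any particular solution, so each value receives many copies. Since ETH provides no gap, we need a choice of copies that is independent and misses no variable at all.

The next lemma provides such a choice up to the first-moment threshold. In sparse graphs the plain second moment method fails, because of degree fluctuations. We therefore use weights, as in~\cite{ap,dm}, written as a likelihood ratio, as in~\cite{bmnn}.

\begin{lemma}\label{transversal}
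For every $\eps>0$ there is $r_0$ with the following property. Fix $k$ disjoint sets of $r\ge r_0$ vertices each, and suppose that $\ln r\ge(1+\eps)bk/2$. With probability at least $0.99$, some independent set of $\G(n,p)$ meets all of them.
\end{lemma}

\begin{proof}
Consider only these $kr$ vertices. Give each pair an independent Poisson variable $A_{vw}$ of mean $b$, and make the pair an edge when $A_{vw}\ge1$. Let $S$ be a transversal, i.e., a choice of one vertex from each set. Put $\varphi_S(v)=1$ for $v\in S$ and $\varphi_S(v)=-1/(r-1)$ otherwise, and define
\[
\Lambda_S=\prod_{v<w}\bigl(1-\varphi_S(v)\varphi_S(w)\bigr)^{A_{vw}}\,e^{b\varphi_S(v)\varphi_S(w)} .
\]
Then $\Lambda_S\ge0$, and $\Lambda_S>0$ only if $S$ is independent. The identity $\EE z^{A_{vw}}=e^{b(z-1)}$ gives $\EE\Lambda_S=1$. With $\psi=\varphi_S\varphi_{S'}$, it also gives
\[
\EE[\Lambda_S\Lambda_{S'}]=\exp\Bigl(b\sum_{v<w}\psi(v)\psi(w)\Bigr)\le\exp\Bigl(\frac b2\Bigl(\sum_v\psi(v)\Bigr)^2\Bigr).
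\]
The sum of $\psi$ over one of the $k$ sets is $r/(r-1)$ if $S$ and $S'$ agree there, and $-r/(r-1)^2$ otherwise. Let $\Lambda$ be the average of $\Lambda_S$ over all transversals. It follows that $\EE\Lambda^2\le\EE e^X$, where
\[
X=\frac{b'}2\Bigl(Y-\frac kr\Bigr)^2,\qquad b'=b\Bigl(\frac r{r-1}\Bigr)^4,\qquad Y\sim\mathrm{Bin}(k,1/r).
\]

Hoeffding~\cite[Theorem~1]{hoeffding} proved that a $\mathrm{Bin}(k,\mu)$ variable exceeds its mean by $s$ or more with probability at most $e^{-g(\mu)s^2/k}$. Here $g(\mu)=\frac1{1-2\mu}\ln\frac{1-\mu}\mu$ for $\mu<1/2$, and $g(\mu)=\frac1{2\mu(1-\mu)}$ otherwise. Both $g(1/r)$ and $g(1-1/r)$ are at least $\ln(r-1)$. For large $r$ we also have $2\ln(r-1)/(b'k)\ge1+\eps/2$. Therefore
\[
\PP(X>y)\le2e^{-(1+\eps/2)y}\qquad\text{and}\qquad \EE X\le\frac{b'k}{2r}\le\frac{\ln r}r .
\]
Splitting the following integral at $y=\frac12\ln r$, we get
\[
\EE e^X=1+\int_0^\infty e^y\,\PP(X>y)\,dy\le1+\frac{\ln r}{\sqrt r}+\frac4\eps\,r^{-\eps/4}.
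\]
Hence $\PP(\Lambda>0)\ge1/\EE\Lambda^2\ge0.99$ for large $r$.
\end{proof}

A \emph{binary CSP} consists of variables with non-empty finite domains, and of constraints on pairs of variables. Its \emph{degree} is the largest number of variables that share a constraint with a given one.

\begin{theorem}\label{basic}
Fix $\eps\in(0,1)$ and let $d$ be large enough in terms of $\eps$. Consider a binary CSP with $k$ variables, degree at most $D$ and domains of size at most $q$, where
\[
\ln q+\frac{bk}2\le(1-\eps)L .
\]
One can build in time $\poly(n)$ a graph $H$ on $n$ vertices, with maximum degree at most $2(D+1)n/k$, such that:
\begin{enumerate}
\item if the CSP is unsatisfiable, then $\alpha(H\cup G)<k$ for every $G$;
\item if it is satisfiable, then $\alpha(H\cup\G(n,p))=k$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r=\lfloor n/(kq)\rfloor$. The hypothesis gives $k\le2u$, so $n/k\ge d/(2L)$. For large $d$ it follows that
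\[
\ln r\ge\frac{bk}2+\frac{\eps L}2\ge\Bigl(1+\frac\eps2\Bigr)\frac{bk}2,
\]
and that $r$ is as large as we wish.

Split the vertices evenly into $k$ blocks, one for each variable, and make each block a clique. Label the vertices of a block with the values of its variable, using each value at least $r$ times. Join two vertices of different blocks when their labels violate a constraint. Each block has at most $2n/k$ vertices, which gives the degree bound.

An independent set of $H$ has at most $k$ vertices. If it has exactly $k$, its labels form a solution. This proves the first item. For the second, fix a solution, choose in each block $r$ vertices with the right label, and apply Lemma~\ref{transversal}.
\end{proof}

\begin{remark}
For $k=\lfloor u\rfloor$ and $q=\lfloor e^{(1/2-\eps)L}\rfloor$, with $\eps<1/2$, the CSP has $q^k=e^{(1/2-\eps-o(1))U}$ assignments. This is nearly the bound of Theorem~\ref{upper}. Thus, if $H$ is unrestricted, almost the whole exponent of exhaustive search can be used to carry a worst-case instance.
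\end{remark}

\subsection{The case where $np$ is large}

We say that a pair $(H,k)$ \emph{encodes} a formula if the two items of Theorem~\ref{basic} hold with the formula in place of the CSP. If one of the constructions below produces an empty domain, the formula is unsatisfiable and the reduction stops there.

\begin{proposition}\label{large}
For every $\eta\in(0,1]$ there is $d_0$ such that, for $d\ge d_0$, a sparse formula with $N$ clauses can be encoded in time $\poly(n)$:
\begin{enumerate}
\item with $H$ of maximum degree at most $\eta d/2$, if $N\le\eta U/(256B)$;
\item with $H$ of maximum degree at most $6n/\sqrt L$, if $N\le U/(192B)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases we shall have $k\le u$ and $\ln q\le L/4$, so Theorem~\ref{basic} applies with $\eps=1/4$.

For the first item we use the standard grouping argument (cf.~\cite{traxler}). Let $k=\lfloor u\rfloor$ and $s=\lfloor\eta L/(64B)\rfloor$, so that $N\le ks$. Split the clauses into $k$ groups of at most $s$. A value of a group is a non-contradictory choice of one literal from each of its clauses. The constraints forbid contradictory choices in different groups. Then $q\le3^s$ and $D+1\le4Bs$. Since $k\ge L/(4p)$, the maximum degree of $H$ is at most
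\[
\frac{8Bsn}k\le\frac{32Bsd}L\le\frac{\eta d}2 .
\]

For the second item we first route the formula through a grid, by the classical three-phase method. Let $h=\lfloor\sqrt u\rfloor$, $k=h^2$ and $s=\lfloor L/(48B)\rfloor$, so that again $N\le ks$. Place at most $s$ clauses and at most $3s$ Boolean variables in each cell of an $h\times h$ grid. Each incidence between a variable and a clause needs a route from the cell of the variable to that of the clause. A cell is the source of at most $W=3Bs$ routes, and the target of at most $W$.

View the routes as edges of a bipartite multigraph between source rows and target rows. By K\H{o}nig's theorem, it has a proper edge colouring with $hW$ colours. Assign $W$ colours to each column. A route goes along its source row to the column of its colour, then along that column to its target row, and then to its target. It makes four stops, and at most $4W$ routes stop at any cell.

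The cells are the variables of the CSP. A value of a cell is a truth assignment to the Boolean variables whose routes stop there, and it must satisfy the clauses of the cell. Two cells in a common row or column must agree on their common Boolean variables. Agreement propagates along the routes, so the CSP is satisfiable if and only if the formula is. We have $q\le2^{12Bs}$ and $D+1\le2h$. The maximum degree of $H$ is at most $4n/h\le6n/\sqrt L$.
\end{proof}

\subsection{The case where $np$ is bounded}

When $d$ is bounded and $\eta$ is small, $H$ can touch only a small part of the graph. We hide the instance on isolated vertices of the random graph, by replacing each vertex of $J$ with a clique. Such a replacement, with cliques of logarithmic size, is used in~\cite{ddmp} for distributed computation of maximal independent sets. Our cliques have constant size, which keeps the exponent tight.

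\begin{proposition}\label{bounded}
Fix $d_0>0$ and $\eps,\eta\in(0,1]$. There is $c_1>0$ such that the following holds for $d\le d_0$ and large $n$. From a sparse formula with $N\le c_1U$ clauses, one can build two graphs $H,H'$, each with at most $\eta p\binom n2$ edges, and an event $\mathcal E$ that can be checked in polynomial time. For $G\sim\G(n,p)$ we have $\PP(\mathcal E)\ge(1-\eps)^{3N}$, and on $\mathcal E$
\[
\alpha(J)=3N+\alpha(H\cup G)-\alpha(H'\cup G).
\]
\end{proposition}

\begin{proof}
Choose an integer $a$ with $(1-e^{-2d_0})^a\le\eps/2$, and let $c_1=\eta/(6a^2(\Delta+1))$. Since $U\le n$, there is room for disjoint sets $V_x$ of size $a$, one for each vertex $x$ of $J$. Let $H'$ consist of a clique on each $V_x$. To obtain $H$, also join $V_x$ completely to $V_y$ for every edge $xy$ of $J$. The number of edges is at most
\[
\frac{3Na^2(\Delta+1)}2\le\frac{\eta U}4\le\eta p\binom n2 .
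\]

Let $\mathcal E$ be the event that every $V_x$ contains an isolated vertex of $G$. If $V_x$ contains none, then it spans an edge, or each of its vertices has a neighbour outside it. This has probability at most $a^2p+(1-e^{-2d_0})^a\le\eps$. The $3N$ events that define $\mathcal E$ are decreasing, hence positively correlated by Harris's inequality~\cite{as}. This gives the bound on $\PP(\mathcal E)$.

Let $G_0$ be $G$ with all the sets $V_x$ removed. We always have $\alpha(H\cup G)\le\alpha(J)+\alpha(G_0)$. On $\mathcal E$, the isolated vertices give equality. In the same way, $\alpha(H'\cup G)=3N+\alpha(G_0)$ on $\mathcal E$.
\end{proof}

\subsection{Average complexity at every density}

The two propositions yield our main result.

\begin{theorem}\label{main}
Assume ETH. Let $p\le1/2$ be regular, with $pn^2/\ln n\to\infty$, and fix $\eta\in(0,1]$. There are constants $c(\eta)>0$ and $d_0(\eta)$, and an absolute constant $c>0$, such that $\alpha(H\cup\G(n,p))$ cannot be computed:
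\begin{enumerate}
\item by an exact algorithm in average time $e^{c(\eta)U}$, for all $H$ with at most $\eta p\binom n2$ edges;
\item when $np\ge d_0(\eta)$, by a bounded-error algorithm in time $e^{c\eta U}$, for all $H$ of maximum degree at most $\eta np/2$;
\item when $p$ is constant, by a bounded-error algorithm in time $e^{cU}$, for all $H$ of maximum degree at most $6n/\sqrt{\ln(1+np)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $d_0$ from Proposition~\ref{large}. Apply Proposition~\ref{bounded} with this $d_0$, and with $\eps$ such that $(1-\eps)^{-3}\le2^{\sigma/4}$. For the three items, let $c_2$ be $\min\{c_1,\eta/(256B)\}$, $\eta/(256B)$ and $1/(192B)$, respectively.

Suppose that there is an algorithm with time $T=2^{\sigma c_2U/8}$. Given a sparse formula with $N$ clauses, $N$ large, take the least $n$ with $c_2U\ge N$. By regularity $c_2U\le2N$, so $T\le2^{\sigma N/4}$. Also $\poly(n)=2^{o(N)}$ as $N\to\infty$.

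If $d\ge d_0$, encode the formula by Proposition~\ref{large}. Note that a graph of maximum degree $\eta d/2$ has at most $\eta p\binom n2$ edges. Draw $\G(n,p)$ and run the algorithm on $H\cup\G(n,p)$ for $3T$ steps. It returns $k$ with probability at least $2/3-0.01$ if the formula is satisfiable, and at most $1/3$ otherwise. A constant number of repetitions decides the formula.

The case $d<d_0$ occurs only in the first item. Draw $G$ repeatedly until the event $\mathcal E$ of Proposition~\ref{bounded} holds. Then run the exact algorithm on $H\cup G$ and on $H'\cup G$. This gives $\alpha(J)$ and decides the formula. The expected total time is at most
\[
\frac{\poly(n)+2T}{\PP(\mathcal E)}\le2^{\sigma N/2+o(N)},
\]
and we stop after three times this bound.

In both cases we contradict ETH.
\end{proof}

By Theorems~\ref{upper} and~\ref{main}, and under ETH, the optimal average time is polynomial when $pn^2=O(\ln n)$. It is $e^{\Theta(pn^2)}$ when $pn^2/\ln n\to\infty$ and $np\le1$. It is $e^{\Theta(n)}$ when $np$ is constant, and $e^{\Theta(\ln^2(np)/p)}$ when $np\to\infty$. For constant $p$, the last expression is $n^{\Theta(\log n)}$.

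\section{Raising the edge probabilities slightly}

The graphs $H$ above contain large deterministic cliques. We now show that, under Gap-ETH, small increases of the edge probabilities suffice. We then compare this model with $\G(n,p)$.

\subsection{The size of a maximum independent set}

The proof of the next lemma follows Frieze's scheme~\cite{frieze}: a weak second-moment bound is combined with concentration.

\begin{lemma}\label{size}
Fix $\eta\in(0,1/600]$. For every $(\eta,1/2)$-perturbation $\Pi$, we have $\alpha(\G(n,p,\Pi))\ge(2-60\eta)u$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $k=\lfloor(2-50\eta)u\rfloor$. Give each pair $vw$ the weight $-\ln(1-\pi_{vw})\le2\pi_{vw}$. A uniformly random set $S$ of $4k$ vertices spans expected weight at most $16\eta pk^2$. Call $S$ \emph{light} if it spans at most twice this weight. At least half of the sets are light. In a light $S$, fix a set $S^\circ$ of $k$ vertices whose weighted degrees in $S$ are at most $22\eta pk$. Every $A\subseteq S^\circ$ is then independent with probability at least $z^{-|A|}$, where
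\[
z=e^{bk(1/2+11\eta)}\le e^{(1-3\eta)L}.
\]

Let $\Lambda$ be the average over $S$ of $\mathbf 1[S^\circ\text{ independent}]/\PP(S^\circ\text{ independent})$, where sets that are not light contribute $0$. Then $\EE\Lambda\ge1/2$. For two light sets, the expected product of their terms is the inverse of the probability that $S^\circ\cap S'^\circ$ is independent. Since $kz/n=o(1)$, we get
\[
\EE\Lambda^2\le\EE_{S,S'}\,z^{|S\cap S'|}\le\Bigl(1+\frac{4kz}n\Bigr)^{4k}=e^{o(k)}.
\]
Thus $\PP(\alpha\ge k)\ge e^{-o(k)}$.

Expose the graph vertex by vertex. Changing one coordinate changes $\alpha$ by at most $1$, and $k$ coordinates certify that $\alpha\ge k$. Under these conditions, Talagrand's inequality~\cite[Section~7.7]{as} states that $\PP(\alpha\le k-s)\,\PP(\alpha\ge k)\le e^{-s^2/(4k)}$. Taking $s=\eta k$ proves the lemma.
\end{proof}

\subsection{Lower bounds}

We use a randomized graph product~\cite{bs}, with parameters in the spirit of birthday repetition~\cite{aim,bkrw}. Every vertex receives $t$ independent uniform \emph{labels} from $V(J)$. Two vertices \emph{conflict} if a label of one is adjacent in $J$ to a label of the other. A conflicting pair will become an edge with probability $\theta$.

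A set of $k$ vertices has no conflict if all its $kt$ labels fall in a fixed maximum independent set of $J$. This has probability $(\alpha(J)/m)^{kt}$. The next lemma shows that there is no much likelier way to avoid the added edges, even for small~$\theta$. Its marked labels play the role of the fingerprint in the Kleitman--Winston method~\cite{kw}.

\begin{lemma}\label{conflicts}
Let $J$ have $m$ vertices and maximum degree at most $\Delta$, and let $\eps\in(0,1)$. Suppose that $(\Delta+1)t^2\le\eps m$, and that $R$ is a positive integer with $(1-\theta)^R\le\eps$. If $X$ is the number of conflicting pairs among $k$ vertices, then
\[
\EE(1-\theta)^X\le\eps^{-2Rm}\Bigl(\frac{\alpha(J)}m+2\eps\Bigr)^{kt}.
\]
\end{lemma}

\begin{proof}
Treat the $k$ vertices in order, and reveal the labels of the current vertex $v$ one at a time. Call $x\in V(J)$ \emph{open} if fewer than $2R$ vertices before $v$ carry a label adjacent to $x$. Let $Z$ be the set of earlier vertices already known to conflict with $v$. The next label $x$ is:
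\begin{itemize}
\item \emph{paid}, if $|Z|\ge Rt$ already, or if $x$ adds at least $R$ vertices to $Z$;
\item \emph{marked}, if it is not paid, is not an earlier label of $v$, is open, and has an open neighbour;
\item \emph{free}, otherwise.
\end{itemize}

The number of earlier vertices that conflict with $v$ is at least $R$ times the number of its paid labels. Indeed, either $|Z|$ reaches $Rt$, or each paid label adds $R$ vertices. So $X\ge RP$, where $P$ is the total number of paid labels.

If $x$ is marked at $v$, then it has an open neighbour, so fewer than $2R$ earlier vertices carry $x$. Hence each $x$ is marked at most $2R$ times. The total number $P'$ of marked labels is therefore at most $2Rm$.

We now count the values $x$ that would be free at a given step. There are none unless $|Z|<Rt$. Fewer than $t$ values repeat a label of $v$. The open values with no open neighbour form an independent set, so there are at most $\alpha(J)$ of them. Any other free value $x$ is neither open nor paid, so more than $R$ vertices of $Z$ carry a label adjacent to $x$. Each vertex of $Z$ does so for at most $t\Delta$ values. Hence there are at most $|Z|t\Delta/R\le\Delta t^2$ values of this last kind. Given the past, a label is thus free with probability at most $\alpha(J)/m+\eps$.

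Give weight $1$ to free labels and weight $\eps$ to the others. Each weight has conditional expectation at most $\alpha(J)/m+2\eps$, and the product of the weights is $\eps^{P+P'}$. Since $(1-\theta)^X\le\eps^P\le\eps^{-2Rm}\eps^{P+P'}$, the lemma follows.
\end{proof}

\begin{theorem}\label{soft}
Assume Gap-ETH. There is an absolute constant $c>0$ and, for every $\eta\in(0,1]$, a constant $d_0(\eta)$ such that the following holds. Let $p\le1/2$ and $\theta\in[\eta p,1]$ be regular, with $np\ge d_0(\eta)$ and $\theta U/\ln n\to\infty$. No bounded-error algorithm with time $e^{c\theta\eta U}$ returns a number between $\alpha/(1+c\eta)$ and $\alpha$ on $\G(n,p,\Pi)$ for all $(\eta,\theta)$-perturbations $\Pi$.
\end{theorem}

\begin{proof}
We must distinguish $\alpha(J)=m/3$ from $\alpha(J)\le(1-\gamma)m/3$. Fix the absolute constants
\[
\eps=\frac\gamma{12},\qquad K=\frac{100(\Delta+1)}\eps,\qquad\kappa=\frac\gamma{128K\ln^2(1/\eps)},
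\]
and set
\[
t=\lfloor\kappa\eta L\rfloor,\qquad R=\Bigl\lceil\frac{\ln(1/\eps)}\theta\Bigr\rceil,\qquad M=\frac{K\kappa^2\theta\eta L^2}p,\qquad\ell=L-t\ln3 .
\]
We have $\ell\ge0.9L$, and $t\ge\kappa\eta L/2$ if $d_0$ is large. Given $J$ with $m$ large, take the least $n$ with $2M\ge m$. By regularity, $M\le m\le2M$. In particular,
\begin{equation}\label{mbig}
m\ge\frac{K\theta t^2}{\eta p}\ge Kt^2 .
\end{equation}

Label the $n$ vertices at random. Set $\pi_{vw}=\theta$ for conflicting pairs, and $\pi_{vw}=0$ otherwise. By~\eqref{mbig}, $\EE\pi_{vw}\le\theta\Delta t^2/m\le\eta p/100$. So $\Pi$ is an $(\eta,\theta)$-perturbation with probability at least $0.99$. The probabilities below are over both the labels and the edges.

Suppose that $J$ has an independent set of size $m/3$. With probability $1-o(1)$, the number $n'$ of vertices with all their labels in this set is at least $3^{-t}n/2$. Then $\ln(1+n'p)\ge\ell-2$. These vertices have no conflicts, so they induce a copy of $\G(n',p)$. Apply Lemma~\ref{size} to this copy, with the zero perturbation and with $\gamma\kappa\eta/1200$ in place of $\eta$. With probability $1-o(1)$ we get
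\begin{equation}\label{yes}
\alpha\ge\frac2b\Bigl(\ell-\frac{\gamma t}{10}\Bigr).
\end{equation}

Suppose now that $\alpha(J)\le(1-\gamma)m/3$. Let $k=\lceil\frac2b(\ell-\gamma t/5)\rceil$, so that $k\ge u$. Lemma~\ref{conflicts} applies by~\eqref{mbig}. We have $\alpha(J)/m+2\eps\le e^{-\gamma/2}/3$, and
\[
2Rm\ln\frac1\eps\le\frac{8K\ln^2(1/\eps)\,\kappa^2\eta L^2}p=\frac{\gamma\kappa\eta L^2}{16p}\le\frac{\gamma kt}4 .
\]
So a fixed $k$-set receives no added edge with probability at most $(e^{-\gamma/4}/3)^{kt}$. By~\eqref{first}, the expected number of independent $k$-sets is at most
\[
\exp\Bigl(k\Bigl(\ell-\frac{\gamma t}4-\frac{bk}2\Bigr)+\frac2b\Bigr)\le\exp\Bigl(-\frac{\gamma kt}{20}+\frac2b\Bigr)=o(1).
\]
Hence, with probability $1-o(1)$,
\begin{equation}\label{no}
\alpha<\frac2b\Bigl(\ell-\frac{\gamma t}5\Bigr).
\end{equation}

The bounds~\eqref{yes} and~\eqref{no} differ by a factor of at least $1+\gamma\kappa\eta/20$. If $c<\gamma\kappa/20$ and $d_0$ is large, one run of the algorithm separates the two cases with probability at least $0.6$. Repetition raises this above $2/3$. Finally, $\theta\eta U\le3N/(K\kappa^2)$, and $\poly(n)=2^{o(N)}$ as $N\to\infty$. For a small enough absolute $c$, this contradicts Gap-ETH.
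\end{proof}

Taking $\theta=\eta p$, with $\eta$ rational, gives the following.

\begin{corollary}
Assume Gap-ETH and fix $\eta,\beta>0$. Let $p\le1/2$ be regular, with $np\ge n^\beta$. Suppose that a bounded-error algorithm computes $\alpha$ on every random graph whose edges are independent with probabilities in $[p,(1+\eta)p]$. Then it needs time $n^{\Omega(\log n)}$. For constant $p$, this matches Theorem~\ref{upper} up to the constant in the exponent.
\end{corollary}

\subsection{Back to the unperturbed model}

We finally bound how much harder a perturbation with $\theta\le1/2$ can make the problem. The point is that an algorithm for $\G(n,p)$ can be used to list all nearly maximum independent sets. To find a given one, we resample a few vertices until they happen to extend it beyond the usual optimum. This is related to the comparison of planted and uniform models by Juels and Peinado~\cite{jp}.

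\begin{theorem}\label{converse}
There is an absolute constant $C$ and, for every $\eta\in(0,1]$, a constant $d_0(\eta)$ such that the following holds for regular $p\le1/2$ with $np\ge d_0(\eta)$. Suppose that an exact algorithm finds a maximum independent set of $\G(n,p)$ in average time $T$. Then a bounded-error algorithm, given any $(\eta,1/2)$-perturbation $\Pi$, finds a maximum independent set of $\G(n,p,\Pi)$ in time $\poly(n)\,e^{C\eta U}\,T$.
\end{theorem}

\begin{proof}
For $\eta>1/600$, Theorem~\ref{upper} suffices. Otherwise let $\delta=60\eta\le1/10$. Let $G'$ be the input graph. Keep each edge $vw$ of $G'$ with probability $p/(p+(1-p)\pi_{vw})$. The resulting subgraph $G$ is distributed as $\G(n,p)$.

Let $\mathcal S$ be the family of independent sets of $G$ with size between $(2-\delta)u$ and $(2+\delta)u$. By~\eqref{first}, $\EE|\mathcal S|\le e^{(\delta+o(1))U}$, and $\alpha(G)\le(2+\delta)u$ with probability $1-o(1)$. By Lemma~\ref{size}, it follows that with probability $1-o(1)$ every maximum independent set of $G'$ lies in $\mathcal S$. So it is enough to produce a list of candidates that contains $\mathcal S$, and to return the largest candidate that is independent in $G'$.

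A \emph{trial} chooses a uniformly random set $W$ of $\tau=\lceil4\delta u\rceil$ vertices and resamples all pairs of $G$ that meet $W$. The resulting graph $G^*$ is again distributed as $\G(n,p)$. We compute a maximum independent set $I$ of $G^*$. If $|I|\le4u$, we list all sets with at most $4\delta u$ vertices outside $I$. By~\eqref{binom}, there are at most $\poly(n)e^{5\delta U}$ of them.

Fix a set $S$ whose size is in the above range, and let $w=|S|+\tau$. Write $w=xu$, so that $2+3\delta\le x\le3$. Consider two events of a trial:
\begin{itemize}
\item $\mathcal E_S$: the set $W$ is disjoint from $S$, and $S\cup W$ is independent in $G^*$;
\item $\mathcal F_S$: some independent set of $G^*$ of size at least $w$ has at least $4\delta u$ vertices outside $S\cup W$.
\end{itemize}
The probability $\PP(\mathcal E_S\mid G)$ is the same for all $G$ in which $S$ is independent. It is at least $2^{-\tau}e^{-b\tau w}\ge e^{-13\delta U}$.

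Condition on $S\in\mathcal S$, on $\mathcal E_S$ and on $W$. Then $G^*$ is $\G(n,p)$ conditioned on $S\cup W$ being independent. If $\mathcal F_S$ holds, it has a witness of size exactly $w$, with $j=yu$ vertices outside $S\cup W$ for some $y\in[4\delta,x]$. By~\eqref{binom}, the conditional probability of $\mathcal F_S$ is at most
\[
\sum_{j\ge4\delta u}\binom wj\binom nje^{-b\left(\binom w2-\binom{w-j}2\right)}\le2^we^{2/b}\max_{4\delta\le y\le x}e^{y(1-x+y/2)U}\le e^{-(3\delta-o(1))U}.
\]
The last step holds because $y(1-x+y/2)$ is convex in $y$ and is at most $-3\delta$ at both ends of the interval.

By Markov's inequality, the expected number of $S\in\mathcal S$ with $\PP(\mathcal F_S\mid G,\mathcal E_S)>1/2$ is at most $2e^{-(2\delta-o(1))U}=o(1)$. Suppose that there is no such $S$, and perform $\lceil4ne^{13\delta U}\rceil$ independent trials. Except with probability $2^ne^{-2n}$, every $S\in\mathcal S$ has a trial in which $\mathcal E_S$ holds and $\mathcal F_S$ fails. In that trial $|I|\ge w$, and so
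\[
|S\setminus I|\le|(S\cup W)\setminus I|\le|I\setminus(S\cup W)|<4\delta u .
\]
Moreover $|I|\le w+4\delta u\le4u$. Hence $S$ is listed.

The expected total time is at most $\poly(n)e^{18\delta U}T$. If we stop after ten times this bound, the success probability is at least $0.9-o(1)$.
\end{proof}

In particular, let $np\ge d_0(\eta)$, and suppose that no bounded-error algorithm finds a maximum independent set for all $(\eta,1/2)$-perturbations in time $e^{(C+2)\eta U}$. Then no exact algorithm for \is{} has average time $e^{\eta U}$ on $\G(n,p)$ itself. Under Gap-ETH, Theorem~\ref{soft} proves the supposition with $c/2$ in place of $C+2$.

\end{document}
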